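\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}

\begin{document}

\title{Locating the Errors of BP Decoding for Non-Binary LDPC Codes below Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which symbols of a random non-binary low-density parity-check (LDPC) code remain wrong under belief propagation. Nozaki, Kasai and Sakaniwa gave a necessary and sufficient condition for decoding an isolated zigzag cycle. We show that their condition governs the whole code. We assume bounded node degrees of at least two, a binary-input symmetric channel with finite log-likelihood ratio, convergence of density evolution, and strict stability. Then, with probability tending to one, after slightly more than logarithmically many iterations the wrong symbols are exactly those on the zigzag cycles that violate the condition, with boundary cases of the condition left undecided. This persists for any polynomial number of iterations. It persists forever under an assumption on the degrees that all regular ensembles of positive rate satisfy. Under that assumption, and when the log-likelihood ratio has no atoms, we obtain the limit law of the number of errors and the exact block error floor. We also sharpen the known lower bound on the symbol error floor, and show that the new bound is attained once an event of vanishing probability is removed.
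\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes \cite{gallager} are decoded at low cost by belief propagation (BP). Their non-binary versions over $\F_q$, $q=2^m$, go back to Gallager and were developed by Davey and MacKay \cite{davey}. Good non-binary codes have many variable nodes of degree two. These nodes form \emph{zigzag cycles}, that is, cycles on which every variable node has degree two. Poulliat et al.\ \cite{poulliat} lowered the error floor by choosing labels for which short zigzag cycles support no nonzero codeword.

Nozaki, Kasai and Sakaniwa \cite{nks} showed that BP can still fail on such a cycle. For a code consisting of one zigzag cycle, used over a memoryless binary-input output-symmetric (MBIOS) channel, they determined exactly when the symbols are eventually correct. Applying this condition to each cycle as if it were isolated, they derived a lower bound on the symbol error floor, and their simulations suggested that it is tight. Similar lower bounds for other channels and labels appear in \cite{nksbec,nksgl}.

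More is known for binary codes. Montanari \cite{montanari} found that the bit error rate of BP below threshold is asymptotically a constant over the code length, with the same constant as for maximum likelihood decoding. Lentmaier et al.\ \cite{lentmaier} studied the block error probability when variable degrees are at least three. Korada and Urbanke \cite{korada} proved, for certain decoders and regular ensembles, that the bit error rate vanishes when the number of iterations tends to infinity before the length does. Pfister and Vontobel \cite{pfister} described the limit of BP on binary cycle codes.

The non-binary case has an additional difficulty. A failing cycle usually supports no nonzero codeword, so its messages oscillate forever. They spread into the graph and can return along long paths of degree-two nodes. The returning messages are small, but they need not be summable over time, so a perturbation argument does not settle their effect.

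In this paper, we extend the condition of \cite{nks} from one cycle to the whole random code (Theorem~\ref{the:1}). We assume finite log-likelihood ratios and the below-threshold condition (A) stated in Section~\ref{sec:pre}. The result holds simultaneously for all late iterations up to any polynomial bound. Under a condition (P) on the degrees, satisfied by every ensemble simulated in \cite{nks}, it holds for all late iterations. If moreover the log-likelihood ratio has no atoms, we obtain the limit law of the number of errors and the exact block error floor (Theorem~\ref{the:2}). For the mean symbol error rate we prove a sharper lower bound. We prove a matching upper bound only outside an event of vanishing probability.

The proof uses several known ideas: expansion over subtrees of the computation tree \cite{wiberg}, Bhattacharyya-type bounds \cite{lentmaier}, witnesses for bad messages \cite{korada}, the description of BP on a cycle by matrix products \cite{weiss,nks}, and embedded branching processes \cite{biggins}. We add two steps. The first bounds the sum over subtrees of all sizes on the finite graph. The second shows that the returning messages mix the states of a failing cycle almost as fast as they can unbalance them.

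Section~\ref{sec:pre} fixes the model. Section~\ref{sec:cond} proves the condition for successful decoding. Section~\ref{sec:floor} derives the error floors.

\section{Preliminaries}\label{sec:pre}

\subsection{Code and Channel Model}
Fix $q=2^m$, $m\ge1$, and a degree distribution pair $\lambda(x)=\sum_d\lambda_dx^{d-1}$, $\rho(x)=\sum_d\rho_dx^{d-1}$ with degrees in $\{2,\dots,\Delta\}$. We exclude the rate-zero pair $\lambda(x)=\rho(x)=x$. Put $\mu:=\lambda'(0)\rho'(1)$. The length $N$ runs over the values for which the numbers of nodes are integers.

In the ensemble $\mathrm{LDPC}(N,m,\lambda,\rho)$, the $N_{\rm e}\ge2N$ variable sockets are paired uniformly with the check sockets, giving the Tanner graph $\mathsf G$. Parallel edges are kept. Each variable socket has an independent uniform label in $\F_q\setminus\{0\}$, and $h_e$ denotes the label of the edge $e$.

A symbol $x$ is sent as $m$ bits $x_1,\dots,x_m$ with respect to a fixed basis. By symmetry, we assume that the all-zero codeword is sent. The log-likelihood ratios $Z_{v,i}$ of the bits are independent copies of a variable $Z$, which we assume to be \emph{finite almost surely}. This covers the binary symmetric channel (BSC) and the additive white Gaussian noise (AWGN) channel. Define
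\[
L_v(x):=\exp\Bigl(-\sum_{i=1}^mx_iZ_{v,i}\Bigr),\qquad
b(\theta):=\frac1{q-1}\sum_{x\ne0}\E L_v(x)^\theta=\frac{(1+\E e^{-\theta Z})^m-1}{q-1}.
\]
The function $b$ is continuous and convex on $[0,1]$, and $b(0)=1$. The \emph{mark} of a variable node consists of its labels and channel outputs.

\subsection{BP Decoder}
For a directed edge $e$, let $\bar e$ be its reverse. The \emph{inputs} of $e$ are the edges other than $\bar e$ that enter the tail of $e$. We index a message by the value $h_ex$ seen by the check node, and scale its entry at $0$ to be $1$. Starting from $r_e^{(0)}\equiv1$, BP computes
\[
r_e^{(t+1)}(h_ex)=L_v(x)\prod_fr_f^{(t)}(h_fx),\qquad
r_e^{(t+1)}(x)=\frac{[\bigoplus_fr_f^{(t)}](x)}{[\bigoplus_fr_f^{(t)}](0)}
\]
when the tail of $e$ is a variable node $v$ or a check node, respectively. Here $f$ runs over the inputs of $e$, and $\oplus$ is convolution. One step is half an iteration, and each message is held for two consecutive steps. At $t=2\ell+1$ we have the usual messages of iteration $\ell$. The decision $\hat x_v^{(\ell)}$ maximizes $r_e^{(t)}(h_ex)r_{\bar e}^{(t)}(h_ex)$ over $x$, for any edge $e$ at $v$. We write $\|r\|:=\sum_{x\ne0}r(x)$.

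Fix $\theta\in(0,1]$ and put $z_e^{(t)}(x):=r_e^{(t)}(x)^\theta$ for $x\ne0$. Define a polynomial map $\T$ by
\[
\T_e(z)(h_ex):=L_v(x)^\theta\prod_fz_f(h_fx),\qquad
\T_e(z)(x):=\sum_{I\ne\emptyset}\ \sum_{\substack{x_f\ne0\ (f\in I)\\ \sum x_f=x}}\ \prod_{f\in I}z_f(x_f)
\]
in the same two cases, where $I$ runs over sets of inputs of $e$. The denominator at a check node is at least $1$, and $u\mapsto u^\theta$ is subadditive. Hence
\begin{equation}\label{eq:maj}
z^{(t+1)}\le\T(z^{(t)}).
\end{equation}

\subsection{Threshold and Failure}
The \emph{tree ensemble} is the Galton--Watson tree with offspring laws $\lambda,\rho$ and independent marks. Throughout, we assume the following.

\smallskip\noindent
(A) In the tree ensemble $\|r^{(T)}\|\to0$ in probability as $T\to\infty$, and $\mu b(1/2)<1$.
\smallskip

\noindent
The first part is convergence of density evolution, and the second is the strict stability condition. Convergence already forces $\mu b(1/2)\le1$ \cite{bennatan}. So for the BSC and the AWGN channel, (A) holds at every noise level strictly below the BP threshold.

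On a tree, $r^{(T)}(x)$ is a likelihood ratio and has mean at most $1$. Let $\alpha_T>0$ be the larger of the values of $\E\|r^{(T)}\|^\theta$ for the two directions of an edge. By uniform integrability, $\alpha_T\to0$ for every $\theta\in(0,1)$.

As in \cite{richardson,nks}, a symbol is \emph{eventually correct} if $\hat x_v^{(\ell)}=0$ for all large $\ell$. Thus the number of iterations tends to infinity before $N$ does.

\subsection{Short Cycles}
The \emph{weight} of a cycle is its number of variable nodes. Given $S$, a cycle is \emph{short} if its weight is at most $S$. Let $K$ be the set of nodes on short cycles. Let $\In$ and $\Out$ be the sets of directed edges that enter and leave $K$.

We use the following standard facts \cite{bollobas,mct}. The expected number of short cycles is bounded. The numbers of zigzag cycles of weights $s=1,\dots,S$ converge to independent Poisson variables with means $\mu^s/(2s)$. The expected number of subgraphs of a fixed size with more edges than nodes is $O(1/N)$. Hence, with probability tending to one, the short cycles are disjoint and their neighborhoods of any fixed radius consist of disjoint trees attached to them. Conditionally on a fixed subgraph being present, the neighborhoods behind its free sockets converge to independent copies of the tree ensemble.

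\section{Condition for Successful Decoding of the Whole Code}\label{sec:cond}
Let $Q$ be a zigzag cycle, and consider the pairs $(e,y)$ with $e$ an edge of $Q$ and $y\in\F_q$. If $e,e'$ meet at a check node, link $(e,y)$ to $(e',y)$ with factor $1$. If they meet at a variable node $v$, link $(e,h_ex)$ to $(e',h_{e'}x)$ with factor $L_v(x)$. The links form disjoint closed \emph{orbits}. One round of $Q$ multiplies $y$ by a constant $\beta$, the \emph{cycle parameter} of \cite{nks}. So there is the zero orbit, and one nonzero orbit for each coset of the group generated by $\beta$.

The \emph{gain} $G(\mathcal O)$ of an orbit is the average of the logarithms of its factors. The zero orbit has gain $0$. Let $G(Q)$ be the largest gain of a nonzero orbit. In these terms, \cite[Theorem~1]{nks} says that in the code consisting of $Q$ alone, all symbols are eventually correct if $G(Q)<0$, and none is otherwise. We call $Q$ \emph{bad} if $G(Q)\ge0$.

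Let $\mathcal V_\ge$ and $\mathcal V_>$ be the sets of variable nodes of $\mathsf G$ that lie on a zigzag cycle, of any weight, with $G(Q)\ge0$ and $G(Q)>0$, respectively. If $Z$ has no atoms, the two sets coincide almost surely, because each nonzero gain is a nontrivial linear form in the $Z_{v,i}$. Part of the theorem uses the following condition.

\smallskip\noindent
(P) Either $\mu\le1$, or $1-\rho(1-\lambda(p))>p$ for all $p\in(0,1)$.
\smallskip

\noindent
It holds whenever $\lambda(x)=x$, and hence for every regular ensemble considered here. It also holds for the irregular pair $\lambda=(x+x^2)/2$, $\rho=(x^3+x^5)/2$ of \cite{nks}, since there $\rho(1-\lambda(p))\le(1-p)^3(1+p/2)^3<1-p$.

\begin{theorem}\label{the:1}
Consider $\mathrm{LDPC}(N,m,\lambda,\rho)$ over an MBIOS channel with finite $Z$. Assume (A), and let $\ell_N/\ln N\to\infty$. Each of the following statements about the relation
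\begin{equation}\label{eq:main}
\mathcal V_>\ \subseteq\ \{v:\hat x_v^{(\ell)}\ne0\}\ \subseteq\ \mathcal V_\ge
\end{equation}
holds with probability tending to one.
\begin{enumerate}
\item[(i)] If (P) holds, then \eqref{eq:main} holds for all $\ell\ge\ell_N$.
\item[(ii)] Without (P), for any fixed integer $J\ge1$, \eqref{eq:main} holds for all $\ell_N\le\ell\le N^J$. It holds for all $\ell\ge\ell_N$ unless there is a bad cycle.
\end{enumerate}
\end{theorem}

We need three lemmas. The letters $C$ and $c$ denote positive constants that depend neither on $N$ nor on time.

\begin{lemma}\label{lem:1}
A zigzag cycle of weight $s$ with uniform labels is bad with probability at most $(q-1)b(1/2)^s$. For every $N$, the expected number of zigzag cycles of weight $s$ is at most $\mu^s$.
\end{lemma}
\begin{IEEEproof}
If the cycle is bad, one of the $q-1$ rounds that start at a fixed edge with a nonzero value has product of factors at least $1$. The symbols met in such a round are independent and uniform on $\F_q\setminus\{0\}$. Markov's inequality for the square root of the product gives the first claim.

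For the second, we choose $s$ variable nodes of degree two and $s$ check nodes in order, each with an ordered pair of sockets. Put $\Pi:=\prod_{i<s}(N_{\rm e}-2i)$. There are at most $\lambda_2^s\Pi$ choices for the variable nodes. There are at most $N_{\rm e}/2$ check nodes, so Maclaurin's inequality gives at most $\rho'(1)^s\Pi$ choices for them. The expected number of cycles is therefore at most
\[
\frac{\mu^s}{2s}\prod_{i<s}\frac{N_{\rm e}-2i}{N_{\rm e}-2i-1}\le\frac{\mu^s}{2s}\prod_{i=1}^s\frac{2i}{2i-1}\le\mu^s.
\]
\end{IEEEproof}

\subsection{A Bound on the Messages outside the Short Cycles}
Fix $\theta\in(0,1/2)$ with $\mu b(\theta)<1$. Fix also $\gamma>1$ with $\gamma^8\mu b(\theta)<1$, and $\epsilon\in(0,1/8]$. Given $S$ and a time $T\ge1$, put $A:=N^{1-\epsilon}$ and
\[
a_e:=\begin{cases}A&\text{if the tail of $e$ is in $K$},\\ \min\{\|r_e^{(T)}\|,N\ln N\}^\theta&\text{otherwise.}\end{cases}
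\]

A \emph{term} rooted at $(e,x)$, $x\ne0$, is a finite tree defined recursively. It may be a single \emph{leaf}, of size $0$ and weight $a_e$. If the tail of $e$ is outside $K$, it may also be a monomial of $\T_e(z)(x)$ together with one term rooted at $(f,x_f)$ for each factor $z_f(x_f)$. Its size is then $1$ plus the sizes of these subterms. Its weight is $\gamma$ times the coefficient of the monomial times their weights.

Let $U_e(x)$ be the total weight of the terms rooted at $(e,x)$. Then $U$ is the least nonnegative solution of $U_e=a_e$ for tails in $K$ and $U_e=a_e+\gamma\T_e(U)$ for the other tails.

\begin{lemma}\label{lem:2}
For every $\delta>0$ and all sufficiently large $S$ and $T$, there is $M$ such that for large $N$ the following hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $z_e^{(T)}(x)\le a_e$ for all $e$ and $x\ne0$;
\item[(b)] $\|U_f\|\le M$ for all $f\in\In$;
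\item[(c)] $\|U_e\|\,\|U_{\bar e}\|\le N$ for every edge with an end outside $K$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Markov's inequality, the probability that the depth-$T$ neighborhood of $e$ is a tree and $\|r_e^{(T)}\|>N\ln N$ is $O(1/(N\ln N))$. The expected number of edges whose neighborhood is not a tree is bounded, and their messages up to time $T$ are bounded in probability by \eqref{eq:maj}. This proves (a). For the rest, put
\[
n_0:=\lceil\ln^2N\rceil,\quad n_1:=\Delta n_0,\quad a'_e:=a_e+1/N,\quad A_1:=(N\ln N)^\theta+1.
\]

\emph{Step 1: Patterns.}
A \emph{pattern} is a finite rooted tree of alternating variable and check nodes with given degrees. Each node has an output socket, directed toward the root, and its other sockets are numbered cyclically from it. Each of the other sockets carries a child, a \emph{slot}, or, at a check node only, nothing. At least one of them is used. The root output, the tree edges and the slots carry nonzero values, which sum to zero at every check node. We also include \emph{double} patterns: two patterns joined at their outputs, or one pattern with an extra slot at its output. The values on the two sides of the junction are arbitrary.

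A pattern $\pi$ has $n(\pi)$ nodes and $k(\pi)\ge1$ slots. Let $\bar w(\pi)$ be the product of $\rho_d$ for each check node and $\lambda_db(\theta)(q-1)^{1-d}$ for each variable node, where $d$ is the degree. Here $b(\theta)(q-1)^{1-d}$ is the mean, over the mark, of the coefficient in $\T$ of the monomial with the given values. The coefficient is zero if the labels do not fit these values.

Consider the inequalities
\[
p_{\rm v}\ge y+\gamma^4b(\theta)\lambda(p_{\rm c}),\qquad
p_{\rm c}\ge y+\gamma^4\,\frac{\rho(1+(q-1)p_{\rm v})-1}{q-1}.
\]
Their linear part has spectral radius $\gamma^4\sqrt{\mu b(\theta)}<1$, so they have a positive solution for some $y\in(0,1)$. By induction on the depth, $p_{\rm v}$ and $p_{\rm c}$ bound the sums of $\bar w\gamma^{4n}y^k$ over the patterns with a given root type and value. Double patterns contribute products of two such sums. Hence
\begin{equation}\label{eq:gf}
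\sum_{\pi:\,k(\pi)\le k}\bar w(\pi)\gamma^{4n(\pi)}\le Cy^{-k},
\end{equation}
where $C$ and $y$ do not depend on $S$ or $T$.

\emph{Step 2: Leaves.}
Let $H$ be a set of at most $2n_1$ nodes. Condition on their marks and on some pairings among their sockets. Let $f_1,\dots,f_i$ be the edges entering $H$ through $i$ given unpaired sockets. We claim that, for large $N$ and $\alpha:=2\alpha_T$,
\begin{equation}\label{eq:leaf}
\E\Bigl[\prod_{l=1}^ia'_{f_l}\,\mathbf 1\{\text{the head of $f_l$ is not in $K$}\}\Bigr]\le\alpha^i.
\end{equation}

From each of the $i$ sockets, reveal all non-backtracking walks of at most $T+2S$ edges, stopping a walk when it reaches $H$. A \emph{collision} is a pairing with a socket of a node already seen. Each pairing is a collision with conditional probability at most $Cn_1/N$.

Assume that all heads are outside $K$. Call $l$ \emph{clean} if the nodes reached from it form a tree that is joined to the rest of the revealed graph only by $f_l$. A short cycle through the tail of $f_l$ avoids all the heads, and it is revealed until it closes or meets $H$. So a clean $l$ has its tail outside $K$. Let $I_0$ be the set of clean indices, $I_2$ the set of indices with tail in $K$, and $I_1$ the remaining set.

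We show that the exploration from $I_1\cup I_2$ has at least $|I_2|+|I_1|/2$ collisions. The number of collisions is the number of new edges minus the number of new nodes. Contract $H$ to one node and delete the edges $f_l$, $l\in I_1\cup I_2$. Every component has at least as many edges as new nodes, except for the tree components not containing $H$, which have one edge fewer. Such a tree contains no tail from $I_2$, by the remark on short cycles. It contains the tails of at least two indices, since otherwise its index would be clean. Also, two indices can share an edge only if both belong to $I_1$. So the deleted edges contribute $|I_1|+|I_2|$, and the total loss from trees and shared edges is at most $|I_1|/2$.

Now fix the partition and explore from $I_0$ first. A collision-free outcome from one socket has probability at most $1+o(1)$ times its probability in the tree ensemble. So each clean index contributes a factor at most $\alpha_T+o(1)$. The remaining exploration makes at most $C(|I_1|+|I_2|)$ pairings. It has the required collisions with probability at most $C^{|I_1|+|I_2|}(n_1/N)^{|I_2|+|I_1|/2}$. Summing over the partitions bounds the left side of \eqref{eq:leaf} by
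\[
\bigl(\alpha_T+o(1)+CA_1(n_1/N)^{1/2}+CAn_1/N\bigr)^i.
\]
Since $\theta<1/2$ and $\epsilon>0$, the claim follows.

\emph{Step 3: Terms of size at most $n_1$.}
Define the \emph{heavy weight} of a term by using $\gamma^2$ and $a'$ in place of $\gamma$ and $a$. Let $X_n$ be the total heavy weight of the following objects: all terms of size in $[1,n]$, and all pairs of terms rooted on the two directions of an edge whose total size is in $[1,n]$. The heavy weight of a pair is the product.

Each such object has a \emph{skeleton}. Scan its non-leaf vertices breadth first. Each vertex sits at a node of $\mathsf G$, the tail of its edge. Keep a vertex if it is a root, or if its parent is kept and no earlier kept vertex sits at the same node. Children of kept vertices that are not kept become slots. So does a member of a pair that is a single leaf. The result is a pattern embedded injectively in $\mathsf G\setminus K$.

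A slot is \emph{open} if the tail of its edge is outside the skeleton. The subterm at an open slot is then a leaf. Every other slot lies on a \emph{chord}, a non-tree edge between two nodes of the skeleton, and each chord carries one or two slots.

Let $u\in(0,1/2]$ be a constant to be chosen, and suppose that $X_{n-1}\le uN$ for some $n\le n_1$. Fix a skeleton with $j$ chords. In an object counted by $X_n$, the subterms on a chord have total size at most $n-1$. Their total heavy weight is at most $\xi+A_1^2$, where $\xi$ is the contribution of that edge to $X_{n-1}$. We have $jA_1^2\le uN$ for large $N$. By the inequality of arithmetic and geometric means, the product over the chords is at most $(2uN/j)^j$. Thus $X_n\le\Sigma$, where
\[
\Sigma:=\sum_{\text{skeletons}}\gamma^{2n(\pi)}\,(\text{product of coefficients})\Bigl(\prod_{\text{open slots}}a'_f\Bigr)\Bigl(\frac{2uN}{j}\Bigr)^j.
\]
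The sum is over the skeletons in $\mathsf G\setminus K$ with at most $n_1$ nodes, and the last factor is $1$ if $j=0$. Since $X_0=0$ and $\Sigma$ does not depend on $n$, induction shows that $\Sigma\le uN$ implies $X_{n_1}\le uN$.

We now estimate $\E\Sigma$. The expected sum of the products of coefficients over the embeddings of $\pi$ is at most $2N_{\rm e}\bar w(\pi)$. Write $n=n(\pi)$. There are at most $(\Delta n)^{2j}/j!$ choices for $j$ chords, and each chord is present with conditional probability at most $1/N$. Use $j^j\ge j!$ and $n^j/j!\le\kappa^{-j}e^{\kappa n}$ with $\kappa=\frac12\ln\gamma$. The chords then contribute at most
\[
(2u\Delta^2)^j\,\frac{n^{2j}}{(j!)^2}\le(c_1u)^j\gamma^n,\qquad c_1:=2\Delta^2/\kappa^2.
\]
If $j\ge1$, the skeleton and a chord contain a cycle outside $K$, so $1\le\gamma^{n-S}$. If there are $i$ open slots, they contribute at most $\alpha^i$ by \eqref{eq:leaf}, and $1\le k(\pi)\le i+2j$. Choose $u:=\min\{1/2,y^2/(2c_1)\}$, and take $T$ so large that $\alpha\le y/2$. By \eqref{eq:gf},
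\[
\E\Sigma\le CN\sum_{i+j\ge1}(\alpha/y)^i\,2^{-j}\,\gamma^{-S\mathbf 1\{j\ge1\}}\le CN(\alpha+\gamma^{-S}),
\]
with $C$ independent of $S$ and $T$. Hence $\Pr(\Sigma>uN)\le\delta/2$ for large $S$ and $T$.

When $\Sigma\le uN$, the heavy weight of the terms of size in $[1,n_1]$ rooted on $\In$ is bounded by the corresponding part $\Sigma_{\rm in}$ of $\Sigma$. To estimate it, sum over a short cycle and a socket on it, and include the cycle in $H$ in Step 2. The factor $N_{\rm e}$ is replaced by the expected number of such sockets. Thus $\E\Sigma_{\rm in}$ is bounded.

\emph{Step 4: Terms of all sizes.}
Assume $\Sigma\le uN$. Let $V_e(x)$ be the total weight, computed with $\gamma$ and $a'$, of the terms of size at most $n_0$ rooted at $(e,x)$. For a tail outside $K$, every term in $a'_e+\gamma\T_e(V)$ either occurs in $V_e$ or has size in $(n_0,n_1]$. The latter terms have total weight at most $\gamma^{-n_0}X_{n_1}\le1/N$. Therefore $a_e+\gamma\T_e(V)\le V_e$, and so $U\le V$.

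For $f\in\In$ we get $\|U_f\|\le qa'_f+\Sigma_{\rm in}$. These bounds are uniformly bounded in probability, which proves (b). If both ends of $e$ are outside $K$, then $\|U_e\|\|U_{\bar e}\|\le X_{n_1}+q^2A_1^2\le N$. If exactly one end is in $K$, the product is at most $qAM\le N$. This proves (c).
\end{IEEEproof}

\subsection{Paths Returning to the Short Cycles}
A non-backtracking walk is \emph{thin} if its interior variable nodes have degree two. Put $j_0(f):=1$. Define $j_R(f)$ as the minimum of $j_{R-1}$ over the inputs of $f$ if the tail of $f$ is a check node, and as their sum otherwise. Thus $j_R(f)$ is the least number of depth-$R$ edges in a tree behind $f$ that takes one input at each check node and all inputs at each variable node. It is nondecreasing in $R$.

In the tree ensemble, let $j:=\lim_Rj_R$. It satisfies the same recursion, and $j(f)=1$ exactly when an infinite thin walk lies behind $f$. The thin walks form a Galton--Watson process with mean $\mu$. This process dies out if $\mu\le1$. If $\mu>1$, it survives with positive probability, and its population tends to infinity when it survives.

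For a check-to-variable edge, $p:=\Pr(j<\infty)$ satisfies $p=1-\rho(1-\lambda(p))$, and $p>0$ if $\mu>1$. Consequently, for both directions of an edge,
\begin{equation}\label{eq:jfin}
\text{$\mu>1$ and (P) imply that $j<\infty$ almost surely.}
\end{equation}
If $\mu>1$, let $\theta_*$ be the unique root of $\mu b(\theta)=1$ in $(0,1/2)$.

\begin{lemma}\label{lem:3}
Given $S$, $J\ge1$, $\epsilon>0$ and $\delta>0$, there are $R$ and $C$ such that for large $N$ the following hold with probability at least $1-\delta$. Let $\mathcal D:=\{g\in\Out:j_R(\bar g)=1\}$.
\begin{enumerate}
\item[(a)] If $\mu\le1$, then $\mathcal D=\emptyset$.
\item[(b)] If a term rooted on $f\in\In$ has all its leaves on $\Out$, then at least $j_R(f)$ of them are on $\mathcal D$.
\item[(c)] For $f\in\In$ with $j_R(f)\le J$ and $g\in\mathcal D$, there is $k(f,g)\le C\ln N$ with the following property. For all $x,y\ne0$ and $0\le d\le S$, some term rooted at $(f,x)$ has one child at every check vertex and has exactly $j_R(f)$ leaves, all equal to $(g,y)$ and at depth $k(f,g)+2d$. The product of the factors $L_v(\cdot)$ at its variable vertices is at least $N^{-j_R(f)(1/\theta_*+\epsilon)}$.
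\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The number of short cycles is bounded in probability. For any bound on this number, the sum of $\Pr(H\subseteq\mathsf G)$ over the families $H$ of at most that many disjoint short cycles is bounded. It therefore suffices to condition on $H\subseteq\mathsf G$, let $H$ play the role of $K$, and make the conditional failure probability arbitrarily small.

Couple a neighborhood of $H$, of a fixed radius to be chosen, with independent trees. For large $R$, with probability close to one, $\min\{j_R,J+1\}=\min\{j,J+1\}$ on all edges entering $H$. This gives (a).

For (b), let $\mathcal S$ be the set of last edges of the thin walks that start on $\Out\setminus\mathcal D$ and have no interior node in $K$. Such a walk has fewer than $R$ interior nodes. So the edges of $\mathcal S$ lie in the trees around $K$ and point away from $K$, and at most one of them enters any node. By induction on the size, a term with all leaves on $\Out\setminus\mathcal D$ is rooted on $\mathcal S$. Now take a term as in (b). It has at least $j_R(f)$ vertices at depth $R$. Their edges point toward $K$, so each of their subterms has a leaf on $\mathcal D$.

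For (c), we may assume $\mu>1$. If $j_R(f)=j(f)\le J$, follow the minimizing inputs for $j$ to depth $R$. We reach at least $j_R(f)$ edges, whose values of $j$ sum to $j(f)$. Hence there are exactly $j_R(f)$ of them, and each has an infinite thin walk behind it. The same is true of $\bar g$ for $g\in\mathcal D$.

Given $n_2$, choose $R'$ large and reveal the nodes within distance $R'$ of $H$, together with the adjacent check nodes. The unpaired sockets of this neighborhood are check sockets, and those in one tree have the same depth. With probability close to one, each of the above edges leads by thin walks to at least $2n_2$ of them. We use the following claim.

\emph{Claim.} Fix $d$ and two disjoint sets of $n_2$ unpaired check sockets, each socket with a prescribed nonzero value. With probability at least $1-C/n_2-o(1)$, a thin path through new nodes joins the two sets, is consistent with the prescribed values, has exactly $k_*+d$ variable nodes, and has product of factors at least $N^{-1/\theta_*-\epsilon/2}$. Here $k_*=O(\ln N)$, and neither $k_*$ nor $C$ depends on $n_2$ or $R'$.

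To deduce (c), note that $x$ and the labels determine the values on the depth-$R$ edges behind $f$ and along the thin walks behind them. Likewise $y$ determines the values along the thin walks that start with $g$. Apply the claim to join $g$ to each of the $j_R(f)$ depth-$R$ edges. The two sets of sockets can be chosen disjoint, so the resulting walks are non-backtracking. All leaves have the same depth. The factors in the revealed neighborhood are bounded below in probability, and are absorbed by $N^{-\epsilon/2}$. The number of applications of the claim does not depend on $n_2$ or $R'$, so a union bound with large $n_2$ proves (c).

It remains to prove the claim. Along a thin path in the tree ensemble, the logarithms of the factors are independent, with moment generating function $b$. Convexity gives $v:=-b'(\theta_*)/b(\theta_*)>0$. Fix a small $\zeta\in(0,\min\{v/2,1/6\})$. From a check socket, explore $n$ thin generations, each consisting of a variable node and a check node. Call an end socket \emph{good} if the product along its path is at least $e^{-n(v+\zeta)}$. The law of the number of good sockets does not depend on the starting value.

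Tilt the law of the logarithms by $\theta_*$. Since $\mu b(\theta_*)=1$, the law of large numbers shows that the mean number of good sockets is at least $\frac12e^{n\theta_*(v-\zeta)}$ for large $n$. Fix $n$ such that this is at least $2B$, where $B:=\lceil e^{n\theta_*(v-2\zeta)}\rceil\ge2$.

Grow both sets by such blocks, keeping $n_2B^i$ good unpaired sockets on each side after $i$ rounds. Stop after $i_*:=\lceil(1/2+\zeta)\ln N/\ln B\rceil$ rounds. Only $O(N^{2/3})$ sockets are used. Hence each block can be coupled with an independent tree block, with failure probability $O(N^{-1/3})$. We stop a block when its coupling fails. A failure spoils that block and at most one other socket, so it costs a bounded number of good sockets. By the inequalities of Chebyshev and Markov, round $i+1$ fails with probability $C/(n_2B^i)+O(N^{-1/3})$. These probabilities sum to at most $C/n_2+o(1)$.

The two final sets have the same size $\Theta(N^{1/2+\zeta})$. The product along the two paths leading to any pair of their sockets is at least
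\[
e^{-2ni_*(v+\zeta)}\ge cN^{-(1+2\zeta)(v+\zeta)/(\theta_*(v-2\zeta))}.
\]
To join the sets, start at an unpaired socket of the first one and try to follow a thin path through $d+1$ new variable nodes. The trial succeeds if the path ends in the second set with the required value and all its factors are at least $c$. A trial uses at most two sockets of the sets. So we can make $\Theta(N^{1/2+\zeta})$ trials while half of each set remains unpaired, and each trial succeeds with conditional probability at least $cN^{-1/2+\zeta}$. One of them succeeds with probability $1-o(1)$. Taking $\zeta$ small and $k_*:=2ni_*+1$ proves the claim.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{the:1}}
\emph{Step 1: Constants.}
Fix $\delta>0$. By Lemma~\ref{lem:1} and (A), choose $S_0$ such that, with probability at least $1-\delta$, every bad cycle has weight at most $S_0$.

In (ii), $J$ is given. In (i) with $\mu\le1$, take $J=1$. In (i) with $\mu>1$, use \eqref{eq:jfin} to choose $J$ such that, for every fixed $R$ and large $N$, with probability at least $1-\delta$ all edges $f$ entering a cycle of weight at most $S_0$ have $j_R(f)\le J$.

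Next choose $\epsilon\le1/8$ and $\theta<1/2$ with $\mu b(\theta)<1$. If $\mu>1$, take $\epsilon$ so small and $\theta$ so close to $\theta_*$ that
\begin{equation}\label{eq:expo}
J\Bigl(\frac1{\theta_*}+\epsilon-\frac{1-\epsilon}\theta\Bigr)\le\frac14.
\end{equation}
Then choose $\gamma$, $S\ge S_0$, $T$ and $R$ for Lemmas~\ref{lem:2} and~\ref{lem:3}.

The following quantities are bounded in probability: the number of short cycles, the values $|\ln L_v(x)|$ on $K$, the messages up to time $T$ on edges meeting $K$, and the reciprocals of the nonzero differences between gains on a short zigzag cycle. We work on an event of probability $1-O(\delta)$ on which they are bounded by a constant, the short cycles are disjoint and joined by no further edges, and all the above conclusions hold. The rest of the proof is deterministic, and $N$ is large. Put $t_0:=C_0\ln N$, with $C_0$ a sufficiently large constant.

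We prove by induction on $t\ge T$ that
\begin{equation}\label{eq:ind}
\|r_g^{(\tau)}\|\le\sqrt N\qquad\text{for all $g\in\Out$ and $\tau\le t$}.
\end{equation}
This is true for $t=T$. Assuming it for $t$, we prove it for $t+1$, and we prove \eqref{eq:main} if $t=2\ell+1\ge t_0$. In (ii), if there is a bad cycle, we consider only $t\le2N^J+1$. All times below are at most $t$.

\emph{Step 2: Nodes outside $K$.}
Put $\kappa_\tau:=\max\{\gamma^{T-\tau},N^{-5/8}\}$. On $\Out$, \eqref{eq:ind} gives $z_g^{(\tau)}\le N^{1/4}\le N^{-5/8}A$. For tails outside $K$ and $\kappa\le1$ we have $\T(\kappa U)\le\kappa U/\gamma$. Lemma~\ref{lem:2}(a), \eqref{eq:maj} and induction on $\tau\ge T$ now give
\begin{equation}\label{eq:kappa}
z_e^{(\tau)}\le\kappa_\tau U_e
\end{equation}
for all edges with an end outside $K$.

For $t\ge t_0$, Lemma~\ref{lem:2}(c) gives $z_e^{(t)}(x)z_{\bar e}^{(t)}(x)\le N^{-1/4}<1$. So every variable node outside $K$ is decided correctly.

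For a short cycle $Q$, let $\eta_\tau$ be the sum of $\|r_f^{(\tau)}\|$ over the edges of $\In$ entering $Q$. By \eqref{eq:kappa} and Lemma~\ref{lem:2}(b),
\begin{equation}\label{eq:eta}
\eta_\tau\le C(\gamma^{-\tau}+N^{-5/4}).
\end{equation}

\emph{Step 3: Short cycles that are not zigzag cycles.}
Follow a message around $Q$, one edge per step. At a check node, $1+\|r\|$ is multiplied by at most $e^{\eta_\tau}$. At a variable node, $\|r\|$ is multiplied by at most $C$, and by at most $C\eta_\tau$ if the degree exceeds two. So one round maps $\|r\|$ to at most $C\bar\eta(1+\|r\|)$, where $\bar\eta$ is the largest $\eta_\tau$ in the round. By \eqref{eq:eta}, the messages on $Q$ are bounded, and they are $o(1)$ after time $t_0$. Thus the messages leaving $Q$ are bounded, and the decisions on $Q$ are correct for $t\ge t_0$.

\emph{Step 4: Short zigzag cycles.}
Let $G^*:=\max\{0,G(Q)\}$. Call an orbit, and each of its pairs, \emph{top} if its gain is $G^*$. For each direction of travel there is a function $\phi$ on the pairs, with $c\le\phi\le C$, such that the factor of a link from $a$ to $a'$ in $\mathcal O$ equals $e^{G(\mathcal O)}\phi(a')/\phi(a)$.

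Follow a message around $Q$ from time $0$, without normalizing it. We call this sequence of vectors on $\F_q$ a \emph{token}. At a variable node its entries move along the links and are multiplied by their factors. At a check node it is convolved with the convolution $\Xi$ of the messages entering from outside $Q$. We have $\Xi(0)\ge1$, the total mass of $\Xi$ is at most $e^{\eta_\tau}$, and $\Xi(x)\ge r_f^{(\tau)}(x)$ for each entering edge $f$.

Divide the token at time $\tau$ by $e^{\tau G^*}\phi$. In one step, the scaled entries move along their orbits. The top entries keep their values, and the others are multiplied by at most $e^{-c}$. Then a nonnegative vector is added, whose mass is at most $C\eta_\tau$ times the mass of the token.

Let $P_\tau$ be the sum of the top entries, and $\nu_\tau P_\tau$ the sum of the others. Every top entry, followed along its orbit, is nondecreasing. Hence $\nu_{\tau+1}\le e^{-c}\nu_\tau+C\eta_\tau(1+\nu_\tau)$, and \eqref{eq:eta} gives
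\begin{equation}\label{eq:nu}
\nu_\tau\le C(e^{-c\tau}+N^{-5/4}),\qquad P_\tau\le P_{\tau+1}\le(1+C\eta_\tau)P_\tau.
\end{equation}
In Steps 5 and 6 we show that every top entry $w_t$ of every token satisfies
\begin{equation}\label{eq:bal}
P_t\le CN^{1/4}w_t.
\end{equation}

We first check that \eqref{eq:bal} suffices. Let $p,p'$ be the two tokens entering a check node, with top sums $P,P'$. The denominator of a message leaving $Q$ at this node is at least $\sum_xp(x)p'(x)$. The two tokens have the same top values $x$. After scaling, this sum is at least $cN^{-1/4}PP'$, while the total mass of the numerator is at most $CPP'$. So the message has norm at most $CN^{1/4}$. Together with Step 3, this proves \eqref{eq:ind} for $t+1$.

Next, take the two opposite tokens on an edge of $Q$ at a time $t\ge t_0$. The product of their scaled entries is at least $cN^{-1/2}PP'$ at a top pair. It is at most $CN^{-5/2}PP'$ at any other pair. So every decision on $Q$ lies on a top orbit. It is zero if $G(Q)<0$ and nonzero if $G(Q)>0$. All bad cycles are short, so \eqref{eq:main} follows.

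\emph{Step 5: Upper bound on the returning messages.}
If $Q$ is not bad, there is one top entry and \eqref{eq:bal} is trivial. Whenever $\sum_{\tau<t}\eta_\tau\le C$, we have $P_t\le CP_0\le Cw_0\le Cw_t$, and \eqref{eq:bal} holds as well. So assume that $Q$ is bad and that some edge enters it. Let $j$ be the least value of $j_R$ on these edges, attained at $f$. Put
\[
W_\tau:=\max_{g\in\mathcal D,\,y\ne0}r_g^{(\tau)}(y),\qquad
\omega_\tau:=\bigl(W_\tau N^{-(1-\epsilon)/\theta}\bigr)^j\le N^{-5j/4},
\]
with $W_\tau:=0$ if $\mathcal D=\emptyset$ or $\tau<T$.

Expand the message on an edge entering $Q$ at time $\tau'\ge T$ by \eqref{eq:maj}, stopping on $\Out$ and at time $T$. This gives a sum over distinct terms, without the factors $\gamma$, in which a leaf at depth $k$ is evaluated as $z^{(\tau'-k)}$. Each leaf value is at most the corresponding $a_e$. We compare each summand with the weight of its term.

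If some leaf is not on $\Out$, the size is at least $\tau'-T$, and the ratio is at most $\gamma^{T-\tau'}$. Otherwise, by Lemma~\ref{lem:3}(b), at least $j$ leaves are on $\mathcal D$. Among their times, let $\tau$ maximize $W_\tau$. The size is at least $\tau'-\tau$, so the ratio is at most $\gamma^{\tau-\tau'}(W_\tau^\theta/A)^j$. Use Lemma~\ref{lem:2}(b) and take the power $1/\theta$. We obtain
\begin{equation}\label{eq:up}
\eta_{\tau'}\le C\gamma^{-\tau'}+C\sum_{\tau<\tau'}\gamma^{\tau-\tau'}\omega_\tau,
\end{equation}
which also holds for $\tau'<T$.

If $\mathcal D=\emptyset$, or if $j>J$ and $t\le2N^J+1$, then \eqref{eq:up} gives $\sum_{\tau<t}\eta_\tau\le C$, and we are done. By the choice of $J$, the only remaining case in both (i) and (ii) is $\mathcal D\ne\emptyset$ and $j\le J$. In this case $\mu>1$.

\emph{Step 6: Mixing by the returning messages.}
First consider the denominator of a check node outside $K$ at a time $\tau\ge t_0$. In each of its summands other than $1$, some input $e$ has a value $x\ne0$, and the other factors form a monomial of $\T_{\bar e}(\cdot)(x)$. By \eqref{eq:kappa} and Lemma~\ref{lem:2}(c), the denominator exceeds $1$ by at most
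\[
\Bigl(\sum_e\kappa_\tau^2\|U_e\|\|U_{\bar e}\|\Bigr)^{1/\theta}\le\Delta N^{-1/4}.
\]
So a product of $O(\ln N)$ such denominators is at most $2$.

Let $k_1:=\max_gk(f,g)+2S=O(\ln N)$. For $t_0\le\tau<t-k_1$, choose $(g,y)$ attaining $W_\tau$. Evaluate BP along the terms of Lemma~\ref{lem:3}(c), keeping one summand in the numerator at each check vertex. By \eqref{eq:expo},
\begin{equation}\label{eq:low}
\min_{x\ne0}r_f^{(\tau')}(x)\ge\tfrac12\bigl(W_\tau N^{-1/\theta_*-\epsilon}\bigr)^j\ge\tfrac12N^{-1/4}\omega_\tau
\end{equation}
for $\tau'=\tau+k(f,g)+2d$, $0\le d\le S$. Each message is held for two steps, so \eqref{eq:low} holds at all $2S+1$ times of this interval. Every token passes the head of $f$ at one of these times. A given $\tau'$ lies in the intervals of at most $C$ values of $\tau$.

Now fix a token and a top entry $w$. Let $t_*$ be the last time up to $t$ at which $w\ge P/2$, or $0$ if there is none. In either case $w_{t_*}\ge cP_{t_*}$. After $t_*$, the other entries have total mass at least $P/2$. So a passage through the head of $f$ at a time $\tau'\in(t_*,t)$ increases $w$ by at least $cP_{\tau'}\min_{x\ne0}r_f^{(\tau')}(x)$. By \eqref{eq:low} and the monotonicity of $P$,
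\begin{equation}\label{eq:w}
w_t\ge cP_{t_*}+cN^{-1/4}\sum_{\max\{t_*,t_0\}\le\tau<t-k_1}\omega_\tau P_\tau.
\end{equation}

On the other hand, \eqref{eq:up} and $\omega_\tau\le1$ give, for $\tau'\ge t_*$,
\[
\eta_{\tau'}\le C\gamma^{t_*-\tau'}+C\sum_{t_*\le\tau<\tau'}\gamma^{\tau-\tau'}\omega_\tau.
\]
By \eqref{eq:eta} and \eqref{eq:nu}, $P_{\tau'}\le C\gamma^{(\tau'-\tau)/2}P_\tau$ for $\tau\le\tau'$. Summing $P_{\tau'+1}-P_{\tau'}\le C\eta_{\tau'}P_{\tau'}$ yields
\begin{equation}\label{eq:P}
P_t\le CP_{t_*}+C\sum_{t_*\le\tau<t}\omega_\tau P_\tau.
\end{equation}
The $O(\ln N)$ summands of \eqref{eq:P} that are missing from \eqref{eq:w} contribute $O(N^{-5/4}\ln N)P_t$, and can be moved to the left side. Comparing the two inequalities proves \eqref{eq:bal}.

The induction is complete. Since $2\ell_N+1\ge t_0$ for large $N$ and $\delta$ is arbitrary, the theorem follows.\hfill$\blacksquare$

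\section{Analysis of Error Floors}\label{sec:floor}
We now turn Theorem~\ref{the:1} into formulas for the expurgated ensembles of \cite{nks}.

\subsection{Code Ensemble}
Recall that a stopping set is a set of variable nodes to which no check node is joined exactly once.

\begin{definition}
Fix $1\le s_{\rm g}\le s_{\rm c}$ and a proper subset $\mathcal H$ of $\F_q\setminus\{0\}$ that is closed under inversion. In the ensemble $\mathcal E(N,m,\lambda,\rho,s_{\rm g},s_{\rm c},\mathcal H)$, the graph is drawn conditionally on having no nonempty stopping set of weight less than $s_{\rm g}$. The labels are then drawn uniformly among those for which no zigzag cycle of weight less than $s_{\rm c}$ has $\beta\in\mathcal H$. If there is no such labeling, they are arbitrary.
\end{definition}

Drawing the graph first agrees with the cycle count $\mu^s/(2s)$ used in \cite{nks}. The choice $\mathcal H=\{1\}$ is the design of \cite{poulliat}. The design of \cite{nks} takes the set $\mathcal H_m$ of non-primitive elements.

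Let $p_s$ be the probability that a zigzag cycle of weight $s$ is bad, when its labels are uniform subject to $\beta\notin\mathcal H$ for $s<s_{\rm c}$, and uniform for $s\ge s_{\rm c}$.

\subsection{Limit Law of the Number of Errors}
Let $X_N$ be the number of symbols that are not eventually correct. The block and symbol error rates are $\mathrm P_{\rm B}:=\Pr(X_N>0)$ and $\mathrm P_{\rm s}:=\E X_N/N$.

\begin{theorem}\label{the:2}
Assume that $Z$ is finite and has no atoms, and that (A) and (P) hold. For the ensemble $\mathcal E(N,m,\lambda,\rho,s_{\rm g},s_{\rm c},\mathcal H)$, $X_N$ converges in distribution to $X:=\sum_{s\ge s_{\rm g}}sY_s$, where the $Y_s$ are independent Poisson variables with means $\mu^sp_s/(2s)$. In particular,
\[
\lim_{N\to\infty}\mathrm P_{\rm B}=1-\exp\Bigl(-\sum_{s\ge s_{\rm g}}\frac{\mu^sp_s}{2s}\Bigr),\qquad
\liminf_{N\to\infty}N\mathrm P_{\rm s}\ge F:=\frac12\sum_{s\ge s_{\rm g}}\mu^sp_s.
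\]
Moreover, if $k_N\to\infty$ sufficiently slowly, then $\Pr(X_N>k_N)\to0$ and $\E[X_N\mathbf 1\{X_N\le k_N\}]\to F$.
\end{theorem}
\begin{IEEEproof}
A stopping set that is not a union of disjoint zigzag cycles spans more edges than nodes. So the conditioning on the graph has probability tending to $\exp(-\sum_{s<s_{\rm g}}\mu^s/(2s))>0$, and it leaves the Poisson limits for the weights $s\ge s_{\rm g}$ unchanged.

If the zigzag cycles of weight less than $s_{\rm c}$ are disjoint and at most $k$ in number, an admissible labeling exists. The law of the labels then has density at most $(q-1)^k$ with respect to the uniform law. Hence events of vanishing probability in the unexpurgated ensemble also have vanishing probability in $\mathcal E$.

Theorem~\ref{the:1}(i) therefore gives $X_N=|\mathcal V_\ge|$ with probability tending to one. By Lemma~\ref{lem:1} and the same density bound, the probability of a bad cycle of weight greater than $S$ tends to zero when $N\to\infty$ and then $S\to\infty$. For fixed $S$, the short zigzag cycles are disjoint with probability tending to one, and are then bad independently with probabilities $p_s$. Thinning the Poisson limits proves that $X_N$ converges to $X$.

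Finally, $\E X=F$ is finite by Lemma~\ref{lem:1}. For every fixed $k$, $\E[X_N\mathbf 1\{X_N\le k\}]\to\E[X\mathbf 1\{X\le k\}]$. Letting $k\to\infty$ slowly proves the remaining statements.
\end{IEEEproof}

Let $Z^{(k)}$ be a sum of $k$ independent copies of $Z$. For $\mathcal H=\mathcal H_m$, the bound of \cite[Theorem~2]{nks} is $\mathrm P_{\rm s}\ge F_0/N+o(1/N)$, where
\[
F_0:=\frac12\sum_{s\ge s_{\rm g}}\mu^s\Pr(Z^{(sm)}\le0).
\]

\begin{corollary}\label{cor:1}
Under the assumptions of Theorem~\ref{the:2}, with $\mathcal H=\mathcal H_m$,
\[
F_0\le F\le F_0+\frac{q-1}2\cdot\frac{(\mu b(1/2))^{s_{\rm c}}}{1-\mu b(1/2)}.
\]
For the AWGN channel with $m\ge2$ and $\mu>0$, we have $F>F_0$.
\end{corollary}
\begin{IEEEproof}
The logarithms of the factors on all nonzero orbits sum to $-2^{m-1}\sum_{v,i}Z_{v,i}$. Hence $p_s\ge\Pr(Z^{(sm)}\le0)$. For $s<s_{\rm c}$, $\beta$ is primitive, there is one nonzero orbit, and equality holds. Lemma~\ref{lem:1} bounds the terms with $s\ge s_{\rm c}$.

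For $s\ge s_{\rm c}$ we have $\beta=1$ with positive probability. If $m\ge2$, the gain of some nonzero orbit then does not involve a certain $Z_{v,i}$. On the AWGN channel, with positive probability this ratio is very large and all the others are negative. The cycle is then bad although the sum of the ratios is positive.
\end{IEEEproof}

\begin{discussion}
Corollary~\ref{cor:1} gives a precise sense to the agreement seen in the simulations of \cite{nks}. Outside an event of vanishing probability the floor constant is $F$, and $F$ approaches $F_0$ geometrically as $s_{\rm c}$ grows.

The proof of Theorem~\ref{the:2} also applies in two further cases. Without (P), Theorem~\ref{the:1}(ii) gives the same limit law for the number of errors at any iteration $\ell_N$ that is at most polynomial in $N$ and satisfies $\ell_N/\ln N\to\infty$. With (P) but with atoms in $Z$, as for the BSC, $X_N$ lies between $|\mathcal V_>|$ and $|\mathcal V_\ge|$ with probability tending to one. These converge to the compound Poisson laws defined by $G(Q)>0$ and by $G(Q)\ge0$.
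\end{discussion}

\section{Conclusion}
For channels with finite log-likelihood ratio and under (A), the decoding condition for a single zigzag cycle locates all late errors of BP in a random non-binary LDPC code, except on cycles with $G(Q)=0$. This holds for polynomially many iterations, and for all iterations under (P). Under (P), and without atoms in the log-likelihood ratio, it yields the limit law of the number of errors and the exact block error floor.

Three questions are not settled here: the decisions on cycles with $G(Q)=0$, unlimited iteration in the presence of a bad cycle when (P) fails, and the contribution of rare events to the untruncated mean $N\mathrm P_{\rm s}$.

\end{document}
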